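\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\T}{^{\rm T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\begin{document}
\title{The critical batch size exponent for online censored quantile regression with heterogeneous streams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study censored quantile regression for $N$ observations that arrive in batches of size $n$. Each batch has its own log-linear quantile model, covariate distribution and censoring distribution, and only the coefficient at the target level is shared. Without censoring, this coefficient can be estimated at the root-$N$ rate for every batch size. We show that censoring creates a critical batch size, and we determine its exponent. Suppose that $d\ge1$ covariates are continuous, with a density bounded above and below on a cube, that the event time has a positive density from time zero, and that the coefficient and censoring curves have $s\ge2$ bounded derivatives. Put $\kappa=d/\{(2s-1)(d+2)\}$. If $n\ge N^a$ with $a>\kappa$, a one-pass estimator that carries only its current value between batches is root-$N$ consistent and asymptotically normal. On identically distributed batches it has the same limit as the full-data Peng--Huang estimator. If $n\le N^a$ with $a<\kappa$, no estimator is uniformly root-$N$ consistent, even with access to all the raw data. For one continuous covariate and $s=2$, the critical size is $N^{1/9+o(1)}$.
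\end{abstract}

\section{Introduction}

Quantile regression \citep{KB} lets the effect of a covariate differ between short and long survivors. Under conditionally independent right censoring, the standard estimators are those of \cite{Portnoy} and \cite{PH}; a smoothed version was analyzed by \cite{He}. They assume a linear model at all levels up to the one of interest and proceed upward through these levels, because a censored subject can be used only once the level at which it was censored has been located. The lower part of the coefficient curve is therefore a nuisance function, which has no counterpart in uncensored quantile regression.

Online updating methods process a data set batch by batch and keep only a summary of the past \citep{Schifano,Luo,ChenYuan}. \cite{Deng} brought this approach to censored quantile regression. Their main device is to replace the full-data estimates of the lower quantiles by estimates from each batch, so that the objective function becomes a sum over batches. They assume identically distributed batches whose sizes tend to infinity, impose no explicit relation between the size and the number of the batches, and list heterogeneous streams as their first open problem. \cite{Huang} later proposed a smoothed one-step recursion, also for a common model. The device of \cite{Deng} is well suited to heterogeneous streams, since each batch supplies its own nuisance function. However, any bias that it leaves in a batch survives averaging. This raises the question of how large a batch must be for its censoring to be corrected from the batch itself.

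For other problems, bounds of this kind are known. Averaging uncensored regression quantiles requires batches of size about $N^{1/2}$ \citep{VCC}. A similar size suffices in panel quantile regression \citep{GGV}, and bias correction lowers it to $N^{1/4}$ under further smoothness \citep{CW}. In smooth likelihood models with finite-dimensional incidental parameters \citep{NS}, higher-order orthogonality can make any power of $N$ sufficient \citep{BJW}. These results do not cover a nuisance function that enters only through censoring. We know of no earlier lower bound on the batch size for that problem, and of no estimator that is valid for it with batches far smaller than $N^{1/2}$.

This article determines the critical exponent. We allow the batches to differ in their lower quantiles, their covariate distributions and their censoring distributions. We assume $d\ge1$ continuous covariates with a density bounded above and below, an event density that is positive from time zero, and $s\ge2$ bounded derivatives of the coefficient and censoring curves. The censoring distribution may depend on the covariates in an arbitrary way. Define
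\begin{equation}\label{exponents}
\lambda=(2s-1)\Big(\frac12+\frac1d\Big),\qquad
\kappa=\frac1{2\lambda}=\frac{d}{(2s-1)(d+2)} .
\end{equation}
For batches of size at least $N^a$ with $a>\kappa$, we construct a root-$N$ consistent and asymptotically normal online estimator. It has the oracle limit when the stream is homogeneous, and it remains valid when heterogeneity makes the pooled oracle inconsistent. For batches of size at most $N^a$ with $a<\kappa$, we prove that every estimator, online or not, loses a power of $N$ in the worst case. When $s=2$, the exponent is $1/9$ for one continuous covariate, $1/6$ for two, and less than $1/3$ in every dimension. Discrete covariates do not affect it.

It may be surprising that the dimension matters in a linear model. The reason is geometric. One batch determines the direction of a quantile hyperplane to within $n^{-1/2}$, and neighboring subjects are about $n^{-1/d}$ apart. The quantile levels of two subjects can thus be compared down to a resolution of $1/k=n^{-1/2-1/d}$. Oscillations of wavelength $1/k$ in the event and censoring curves can have height $k^{-s}$, and their interaction imitates a change of size $k^{1-2s}=n^{-\lambda}$ in the cumulative hazard. Equating this with $N^{-1/2}$ gives \eqref{exponents}.

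There are two main difficulties. The first is to reduce the bias of a batch almost to $n^{-\lambda}$ without changing its influence function. We measure time along pilot quantile hyperplanes and then apply a local polynomial version of the least squares estimator of \cite{Aalen}; see also \cite{LiDoss}. An exact identity implied by linearity combines the local estimates. Its nonlinear terms are estimated by products over independent subsamples, an idea from higher-order functional estimation \citep{Robins08,KL}. The second difficulty is to hide the interaction from all statistics of a batch. We use mixture lower bounds \citep{Robins09} and moment matching \citep{LNS,CaiLow}, together with a random tilt of the hyperplanes that removes the information in distant pairs of subjects.

Section 2 describes the model and the online recursion, and Section 3 constructs the batch update. Section 4 states the results and gives a variance estimator. Section 5 discusses their scope. All proofs are in the Appendix.

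\section{Methodology}

\subsection{The model and the martingale-based oracle}

We observe $O=(X,\Delta,Z)$, where $X=\min(T,C)$ and $\Delta=I(T\le C)$ for an event time $T$ and a censoring time $C$. The covariate $Z$ takes values in $\cZ=\mathcal A\times[0,1]^d\subset\R^p$. Here $d\ge1$, and $\mathcal A$ is a finite set that spans $\R^{p-d}$ and whose elements have first coordinate $1$. We write $x$ for the last $d$ coordinates of $z$, and $\iota=(1,0,\dots,0)\T$.

The model states that the $t$th conditional quantile of $T$ is $\exp\{Z\T\beta(t)\}$. It is convenient to index levels by $u=H(t)=-\log(1-t)$ and to put $\gamma(u)=\beta(t)-\iota\log u$. The quantile at level $u$ is then $Q_\gamma(u\mid Z)$, where for any curve $g$
$$
Q_g(u\mid z)=u\exp\{z\T g(u)\},\qquad \mu_g(u,z)=\{1+uz\T g'(u)\}^{-1}.
$$
Note that ${\rm d}\log Q_g(u\mid z)={\rm d}u/\{u\mu_g(u,z)\}$. Fix the target level $\tau$, put $h=H(\tau)$, and fix $\bar h>h$. For a law $P$, estimating $\beta(\tau)$ is the same as estimating $\theta_P=\gamma(h)$.

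Let $|\cdot|$ be the Euclidean norm. Let $\|f\|_j$ be the largest of the supremum norms of $f,f',\dots,f^{(j)}$, where for $j\ge1$ we only require $f^{(j-1)}$ to be Lipschitz. For an integer $s\ge2$ and a constant $L$, the coefficient curves will belong to
$$
\cG=\{g:[0,\bar h]\to\R^p:\ \|g\|_s\le L,\ \ 1+uz\T g'(u)\ge1/L\ \text{ for all }u\le\bar h,\ z\in\cZ\}.
$$

When $T$ and $C$ are independent given $Z$, the process
$$
M(u)=\Delta I\{X\le Q_\gamma(u\mid Z)\}-\int_0^uI\{X\ge Q_\gamma(v\mid Z)\}\dd v
$$
is a martingale given $Z$. The estimator of \cite{PH} solves the sample version of $E\{ZM(u)\}=0$ on a fine grid. To describe its limit, let $\pi(u\mid z)=P\{X\ge Q_\gamma(u\mid z)\mid Z=z\}$ and
$$
A(u)=E\{ZZ\T\mu_\gamma(u,Z)\pi(u\mid Z)\},\qquad J(u)=E\{ZZ\T\mu_\gamma(u,Z)\pi'(u\mid Z)\}.
$$
Let $W$ solve $W'A+WJ=0$ on $[0,h]$ with $W(h)=\{hA(h)\}^{-1}$, and put
\begin{equation}\label{IF}
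\varphi_P(O)=-\int_0^hW(u)Z\dd M(u),\qquad V_P=E(\varphi_P\varphi_P\T).
\end{equation}
The limit at level $\tau$ in Theorem 2 of \cite{PH}, which is the oracle limit of \cite{Deng}, is normal with mean zero and covariance $V_P$. Indeed, the two matrices in that theorem are $uA(u)$ and $uJ(u)$, and its product integral from $u$ to $h$ is $hA(h)W(u)$.

\subsection{Online estimation for heterogeneous streams}

The stream consists of independent batches $\cD_1,\dots,\cD_B$. Batch $b$ is a random sample $O_{b1},\dots,O_{bn}$ from a law $P_b$, and $N=nB$. The laws have a common value $\theta_{P_b}=\theta^*$ and are otherwise unrelated. For example, early mortality and loss to follow-up may both change from one batch to the next.

Without censoring, this heterogeneity is harmless, since the pooled regression quantile is root-$N$ consistent even when $n=1$ \citep[Chapter 4]{Koenker}. With censoring, the batch acts as a common cause of $T$ and $C$, and pooling makes the censoring dependent. To see the effect, mix two laws without covariate effects whose cumulative hazards satisfy $\Lambda_1>\Lambda_2$ on $(0,t^*)$ and $\Lambda_1(t^*)=\Lambda_2(t^*)=h$. If $w(t)$ is the share of the first law among subjects at risk, the pooled observable hazard integrates over $[0,t^*]$ to $h-\int_0^{t^*}(\Lambda_1-\Lambda_2)\dd w$. This is less than $h$ when heavy censoring under the second law makes $w$ strictly increasing. The pooled estimating equation then has the wrong root.

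We use a batch update $\cT(\cD,\theta)$, which refines a current value $\theta$ by means of one batch. Starting from $\wh\theta_0=0$, set
\begin{equation}\label{recursion}
\wt\theta_b=\cT(\cD_b,\wh\theta_{b-1}),\qquad
\wh\theta_b=\wh\theta_{b-1}+\frac1b(\wt\theta_b-\wh\theta_{b-1}).
\end{equation}
The online estimator of $\beta(\tau)$ is $\wh\theta_B+\iota\log h$.

\section{Construction of the Batch Update}

Fix $0<\epsilon\le1/(40sd)$ and put
$$
r=n^{-1/2+\epsilon},\qquad \delta=1/\lceil n^{(1-4\epsilon)/d}\rceil,\qquad q=\lceil2\lambda/\epsilon\rceil .
$$
Split the batch into $q+2$ small folds $I_{-1},I_0,I_1,\dots,I_q$ of size $n_0=\lceil n^{1-\epsilon}\rceil$ and a main fold $I_*$ that holds the remaining subjects. This is possible for all large $n$.

\subsection{The pilot time scale}

For $g\in\cG$ and $v\in[0,h]$, let
$$
S(g,v)=\frac1{n_0}\sum_{i\in I_{-1}}Z_i\Big[\Delta_iI\{X_i\le Q_g(v\mid Z_i)\}-\int_0^vI\{X_i\ge Q_g(u\mid Z_i)\}\dd u\Big].
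$$
Let $\check\gamma$ minimize $\sup_{v\le h}|S(g,v)|$ over a fixed finite subset of $\cG$ that is a $1/n$-net in the supremum norm. Let $\theta^\circ$ be the projection of the input $\theta$ on the ball with center $\check\gamma(h)$ and radius $r$. The pilot curve is $\wh\gamma=\check\gamma+\theta^\circ-\check\gamma(h)$, so that $\wh\gamma(h)=\theta^\circ$. Write $\wh\mu=\mu_{\wh\gamma}$. For subjects outside $I_{-1}$, define
$$
\cN_i(v)=\Delta_iI\{X_i\le Q_{\wh\gamma}(v\mid Z_i)\},\qquad Y_i(v)=I\{X_i\ge Q_{\wh\gamma}(v\mid Z_i)\}.
$$
On this time scale the cumulative hazard $\Lambda$ and its deviation $U$ from the identity are
\begin{equation}\label{Lambda}
\Lambda(v\mid z)=Q_\gamma^{-1}\{Q_{\wh\gamma}(v\mid z)\mid z\},\qquad U(v\mid z)=\Lambda(v\mid z)-v .
\end{equation}

\subsection{Local estimation of the hazard}

Partition $\cZ$ into cells, each the product of a point of $\mathcal A$ and a cube of side $\delta$. In each cell, place a rescaled copy of a fixed tensor grid of $(q+1)^d$ interior nodes $\zeta$. Let $\phi_\zeta$ be the Lagrange polynomial of the node $\zeta$, set to zero outside its cell. Let $\phi$ be the vector of these polynomials for a given cell. Its entries sum to one on the cell.

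For a cell and a fold $I_l$ with $l\in\{1,\dots,q,*\}$, put $\ell_l=|I_l|\delta^d$ and
$$
\wh\Sigma(v)=\ell_l^{-1}\sum_{i\in I_l}Y_i(v)\phi(Z_i)\phi(Z_i)\T .
$$
Let $\wh\Sigma^-=\wh\Sigma^{-1}$ if the smallest eigenvalue of $\wh\Sigma$ is at least $1/\log n$, and let $\wh\Sigma^-=0$ otherwise. We estimate $U(v\mid\zeta)$ by
\begin{equation}\label{Aalen}
\wh U^l_\zeta(v)=\sum_{i\in I_l}\int_0^vw_{i\zeta}(u)\{{\rm d}\cN_i(u)-{\rm d}u\},\qquad
w_{i\zeta}=\ell_l^{-1}Y_i\,[\wh\Sigma^-\phi(Z_i)]_\zeta .
\end{equation}

\subsection{Combination of the local estimates}

Let $\cB f$ be the Bernstein polynomial of $f$ on $[0,h]$ of degree $K=\lceil\log n\rceil$. With $\sum_\zeta$ running over the nodes of all cells, define
$$
\wh m_\zeta=\cB\Big[\frac1{n_0}\sum_{i\in I_0}\phi_\zeta(Z_i)Y_i\Big],\quad
\wh A=\sum_\zeta\wh m_\zeta\,\wh\mu(\cdot,\zeta)\zeta\zeta\T,\quad
\wh J=\sum_\zeta\wh m_\zeta'\,\wh\mu(\cdot,\zeta)\zeta\zeta\T .
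$$
Let $\wh W$ solve $\wh W'\wh A+\wh W\wh J=0$ with $\wh W(h)=\{h\wh A(h)\}^{-1}$, and put
$$
\omega_\zeta=\wh m_\zeta\wh W\zeta,\qquad F_\zeta(u)=\int_0^uv\,\cB[\wh\mu(\cdot,\zeta)\omega_\zeta'](v)\dd v .
$$
The differential equation says that $\sum_\zeta\wh\mu(\cdot,\zeta)\omega_\zeta'\zeta\T=0$. Since $\cB$ is linear, the polynomials $F_\zeta$ satisfy
\begin{equation}\label{orth}
\sum_\zeta F_\zeta(u)\zeta\T=0\quad\text{for all }u .
\end{equation}
This identity will remove the pilot error at all levels below $h$. The correction is
\begin{equation}\label{Psi}
\Psi=\sum_\zeta\Bigg[\omega_\zeta(h)\wh U_\zeta^*(h)-\int_0^h\Bigg\{F_\zeta'\wh U^*_\zeta+\sum_{j=2}^q\frac{F_\zeta^{(j)}}{j!}\,\wh U^1_\zeta\cdots\wh U^j_\zeta\Bigg\}(v)\,\frac{{\rm d}v}{v\wh\mu(v,\zeta)}\Bigg].
\end{equation}
We set $\Psi=0$ if $\wh A$ is singular somewhere on $[0,h]$. Finally, $\cT(\cD,\theta)$ is the projection of $\theta^\circ-\Psi$ on the ball with center $0$ and radius $n^\lambda$.

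All these quantities are discarded with the batch. Between batches, recursion \eqref{recursion} stores only the $p$ coordinates of $\wh\theta_b$ and the counter $b$. No quantile grid is stored.

\section{Asymptotic Properties and Variance Estimation}

\subsection{Batches above the critical size}

Let $\cP$ be the class of laws that satisfy the following conditions.
\begin{itemize}
\item[(C1)] The density of $Z$ with respect to the uniform law on $\cZ$ lies between $1/L$ and $L$.
\item[(C2)] For some $\gamma\in\cG$, the $(1-e^{-u})$th conditional quantile of $T$ is $Q_\gamma(u\mid Z)$ for $0<u\le\bar h$.
\item[(C3)] $T$ and $C$ are independent given $Z$. For every $z$, the function $G(t\mid z)=P(C\ge t\mid Z=z)$ satisfies $\|G(\cdot\mid z)\|_s\le L$ on $[0,\infty)$ and $G\{Q_\gamma(\bar h\mid z)\mid z\}\ge1/L$.
\end{itemize}
We call a stream \emph{admissible} if every $P_b$ belongs to $\cP$ and the $\theta_{P_b}$ have a common value $\theta^*$.

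Condition (C2) implies that the density of $T$ is bounded above and below on $[0,Q_\gamma(\bar h\mid z))$. When $s=2$, the event and censoring densities need only be Lipschitz there. Condition (C3) requires follow-up beyond the target quantile. It permits censoring from time zero and asks for no continuity in $z$.

The first result concerns a single batch.

\begin{proposition}\label{P1}
Let $\cD=(O_1,\dots,O_n)$ be a random sample from $P\in\cP$. For all large $n$, uniformly in $P\in\cP$ and $\theta\in\R^p$,
\begin{align}
|E\cT(\cD,\theta)-\theta_P|&\le n^{-1/5}|\theta-\theta_P|+n^{-\lambda+16s\epsilon},\label{bias}\\
E\Big|\cT(\cD,\theta)-\theta_P-\frac1n\sum_{i=1}^n\varphi_P(O_i)\Big|^2&=o(n^{-1}).\label{linear}
\end{align}
\end{proposition}

\begin{theorem}\label{T1}
Let $a>\kappa$, and choose $\epsilon$ so small that $a(\lambda-16s\epsilon)>1/2$. If $N\to\infty$ with $n\ge N^a$, then, uniformly over admissible streams,
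$$
E\Big|\wh\theta_B-\theta^*-\frac1N\sum_{b=1}^B\sum_{i=1}^n\varphi_{P_b}(O_{bi})\Big|^2=o(N^{-1}).
$$
With $V_N=B^{-1}\sum_bV_{P_b}$, the vector $\sqrt N\,V_N^{-1/2}(\wh\theta_B-\theta^*)$ converges to the standard normal law. In particular, if all $P_b$ equal $P$, then $\sqrt N(\wh\theta_B-\theta^*)$ has the oracle limit.
\end{theorem}

For $s=2$, the theorem allows $B=n^c$ batches for any $c<2+6/d$. The usual condition $n\gg N^{1/2}$ allows only $B=o(n)$.

\subsection{Batches below the critical size}

Fix any $\tau_0\in(0,\tau)$. In this subsection we assume that $L\ge L_0$, where $L_0$ depends only on $s$, $\tau_0$ and $\bar h$. For a prior $\Pi$ on $\cP$, the mixture $\int P^n\dd\Pi(P)$ is the law of a batch whose distribution is drawn from $\Pi$.

\begin{proposition}\label{P2}
Let $\eta>0$ and $y_n=n^{-\lambda-3(2s-1)\eta}$. For all large $n$ there are priors $\Pi_0,\Pi_1$ on $\cP$ with the following properties.
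\begin{itemize}
\item[(i)] Under each prior, $Z$ is uniform on $\cZ$, $\|\gamma\|_0=O(n^{-1/2})$, and $\gamma$ is nonrandom on $[H(\tau_0),\bar h]$.
\item[(ii)] The distance between the two values of $\theta_P$ is of exact order $y_n$.
\item[(iii)] The squared Hellinger distance between the two mixtures is $O(n^{1-\eta}y_n^2)$.
\end{itemize}
\end{proposition}

In a regular problem the squared distance in (iii) would be at least of order $ny_n^2$. Here a batch loses all but a fraction $n^{-\eta}$ of its information.

\begin{theorem}\label{T2}
Let $a<\kappa$. There is $c>0$ such that, if $N\to\infty$ with $n\le N^a$, then
$$
\liminf\ \inf_{\wh\theta}\ \sup\ P\big(|\wh\theta-\theta^*|>N^{-1/2+c}\big)\ge\frac12 .
$$
The infimum is over all estimators based on the entire raw data and the batch labels, and the supremum is over admissible streams. The conclusion also holds for the smaller class of streams whose covariates are uniform and whose coefficient curves coincide at all levels from $\tau_0$ upward.
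\end{theorem}

Theorem \ref{T1} needs agreement at one level only, whereas Theorem \ref{T2} needs disagreement only below an arbitrarily low level. The critical exponent is therefore $\kappa$ for every model between these two.

Theorem \ref{T2} does not apply to streams known to be homogeneous. It does, however, limit the accuracy of any batchwise correction, as the following statement about a single random sample shows.

\begin{corollary}\label{C1}
Let $\lambda'>\lambda$. There is no sequence of statistics $\cT(\cD,\theta)$ that has variance $O(n^{-1})$ and satisfies $|E\cT(\cD,\theta)-\theta_P|\le|\theta-\theta_P|/4+O(n^{-\lambda'})$, uniformly in $P\in\cP$ and $\theta\in\R^p$.
\end{corollary}

Thus the exponent $\lambda$ in Proposition \ref{P1} cannot be improved.

\subsection{Variance estimation}

The batch updates provide a variance estimator without resampling. Put
$$
\wh V=\frac nB\sum_{b=1}^B(\wt\theta_b-\wh\theta_B)(\wt\theta_b-\wh\theta_B)\T,
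$$
which requires one additional $p\times p$ running sum.

\begin{corollary}\label{C2}
Under the conditions of Theorem \ref{T1}, if $B\to\infty$, then $\wh V-V_N\to0$ in probability.
\end{corollary}

\section{Discussion}

We have shown that, under (C1)--(C3), the exponent $\kappa$ separates the batch sizes for which a shared censored regression quantile can be estimated at the root-$N$ rate from those for which it cannot. Above the critical size, robustness to heterogeneity and a storage cost of $p+1$ numbers are obtained with no first-order loss against the Peng--Huang estimator. Below it, keeping the raw data does not restore the rate.

The results have several limits. They determine the exponent, but not the behavior at $n=N^{\kappa+o(1)}$ or the minimax rate below it. The benchmark is the Peng--Huang limit, and we make no claim of semiparametric efficiency. Condition (C2) excludes event densities that vanish at zero, such as the lognormal. The lower bound uses censoring distributions that change abruptly with the covariates, so a smoothness assumption in $z$ might lower the threshold. Finally, the update is designed to establish what is attainable. It uses the constants of the class, a minimum distance pilot and many folds, and we have not studied its running time or its finite-sample performance. A practical version with small $q$ would be useful.

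\appendix

\section{Proof of Proposition \ref{P1}}

Throughout this section $n$ is large. Constants depend only on $(\cZ,s,L,h,\bar h,\epsilon)$, and all bounds are uniform in $P$, $\theta$, $z$, the cells and $v\in[0,h]$. We write $\lesssim$ for an inequality up to a constant, and $\lessapprox$ for one up to a constant power of $\log n$. An event is \emph{overwhelming} if its complement has probability $O(n^{-j})$ for every $j$. Primes and the norms $\|\cdot\|_j$ refer to the level argument. We use the interpolation inequality $\|f\|_1\lesssim(\|f\|_0\|f\|_2)^{1/2}$. Note that there are $O(\delta^{-d})$ nodes, that $\ell_*\asymp n^{4\epsilon}$, and that $\ell_1=\dots=\ell_q\asymp n^{3\epsilon}$. Put $e_0=\theta^\circ-\theta_P$.

\subsection{The pilot and the weights}

\begin{lemma}\label{L1}
On an overwhelming event, $|e_0|\le\min(|\theta-\theta_P|,2r)$, $v|\wh\gamma(v)-\gamma(v)|\lesssim r$, and
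\begin{gather*}
\|U\|_0\lesssim r,\qquad \|U\|_1+\|\wh\mu-\mu_\gamma\|_0\lesssim r^{1/2},\qquad\|U\|_s\lesssim1,\\
U(h\mid z)=h\mu_\gamma(h,z)z\T e_0+O(|e_0|^2).
\end{gather*}
\end{lemma}

\begin{proof}
Let $\bar S=ES$, so that $\bar S(\gamma,\cdot)=0$. The indicators in $S$ are those of half-spaces in $(\log X,Z)$. The Vapnik--Chervonenkis inequality therefore gives $\sup_{g,v}|S-\bar S|\lesssim n_0^{-1/2}\log n$ on an overwhelming event.

For $g\in\cG$, put $f(v)=v\{g(v)-\gamma(v)\}$. The difference $Q_g(v\mid z)-Q_\gamma(v\mid z)$ is bounded, and has the sign and the order of $z\T f(v)$. The functions $F_1(t\mid z)=P(X\le t,\Delta=1\mid z)$ and $P(X\le t\mid z)$ are nondecreasing, and their derivatives are bounded above and below on $[0,Q_\gamma(\bar h\mid z))$. This interval extends a fixed distance beyond $Q_\gamma(h\mid z)$. Hence
$$
z\T f\,\{F_1(Q_g\mid z)-F_1(Q_\gamma\mid z)\}\gtrsim(z\T f)^2,
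$$
and both functions change by $O(|f|)$ between $Q_\gamma$ and $Q_g$. Since $E(ZZ\T)$ is bounded below,
$$
|f(v)|\lesssim|\bar S(g,v)|+\int_0^v|f(u)|\dd u,\qquad |\bar S(g,v)|\lesssim\|g-\gamma\|_0 .
$$
Comparing $\check\gamma$ with the point of the net nearest to $\gamma$ gives $\sup_v|\bar S(\check\gamma,v)|\lesssim n_0^{-1/2}\log n$. By Gronwall's inequality, $v|\check\gamma(v)-\gamma(v)|=o(r)$. Thus $\theta_P$ lies in the ball on which $\theta$ is projected, and the first two claims follow.

Both $Q_\gamma$ and $Q_{\wh\gamma}$ have bounded norm $\|\cdot\|_s$ and a derivative bounded below, and they differ by $O(r)$. This gives the bounds on $\|U\|_0$ and $\|U\|_s$, and interpolation bounds $\|U\|_1$. For $f=v(\wh\gamma-\gamma)$, interpolation gives $|f'|\lesssim r^{1/2}$. Hence $v(\wh\gamma-\gamma)'=f'-f/v=O(r^{1/2})$, which bounds $\wh\mu-\mu_\gamma$. The last claim follows by expanding
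\begin{equation}\label{endpoint}
\log Q_\gamma\{\Lambda(h\mid z)\mid z\}-\log Q_\gamma(h\mid z)=z\T e_0 . \qedhere
\end{equation}
\end{proof}

On this event, the conditional mean of $Y_i(v)$ given $Z_i=z$ and the pilot is $\wt\pi(v\mid z)=\pi\{\Lambda(v\mid z)\mid z\}$. Since $\pi(u\mid z)=e^{-u}G\{Q_\gamma(u\mid z)\mid z\}$,
\begin{equation}\label{atrisk}
\wt\pi\gtrsim1,\qquad\|\wt\pi\|_s\lesssim1,\qquad\|\wt\pi-\pi\|_0\lesssim r .
\end{equation}
Put $m_\zeta(v)=E\{\phi_\zeta(Z)\pi(v\mid Z)\}$.

\begin{lemma}\label{L2}
On an overwhelming event, $\wh A$ is invertible on $[0,h]$ and
$$
\|\wh m_\zeta-m_\zeta\|_1=o(\delta^d),\qquad\|\wh W-W\|_0=o(1),\qquad\|\omega_\zeta\|_2\lesssim\delta^d .
$$
Moreover, every derivative of fixed order of $F_\zeta$ and of $F'_\zeta(v)/v$ is $\lessapprox\delta^d$ on $[0,h+O(r)]$.
\end{lemma}

\begin{proof}
By Bernstein's inequality and \eqref{atrisk}, the average that defines $\wh m_\zeta$ is within $O(\delta^dn^{-\epsilon})$ of $m_\zeta$ at the $K+1$ points used by $\cB$, on an overwhelming event. Hence $\|\wh m_\zeta-\cB m_\zeta\|_2\lesssim K^2\delta^dn^{-\epsilon}$. Bernstein polynomials satisfy $\|\cB f\|_2\le\|f\|_2$ and $\|\cB f-f\|_0\lesssim\|f\|_2/K$. As $\|m_\zeta\|_2\lesssim\delta^d$, we obtain $\|\wh m_\zeta\|_2\lesssim\delta^d$ and, by interpolation, the first bound.

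The $\phi_\zeta$ are bounded and sum to one, and $\mu_\gamma(v,z)zz\T$ is Lipschitz in $z$. It follows that $\wh A-A$ and $\wh J-J$ tend to zero uniformly. The matrices $\wh A$ and $\wh J$ have bounded Lipschitz norms, and $A$ is bounded below. Gronwall's inequality gives $\|\wh W-W\|_0=o(1)$, and the differential equation gives $\|\wh W\|_2\lesssim1$. This bounds $\omega_\zeta$. Finally, $|\cB f|\le\{1+O(r)\}^K\|f\|_0$ on $[0,h+O(r)]$, and Markov's inequality for polynomials bounds the derivatives.
\end{proof}

Let $\cF$ be generated by the folds $I_{-1},I_0$ and the covariates of all subjects. Let $\Omega\in\cF$ be the event on which Lemmas \ref{L1} and \ref{L2} hold and, for every cell and every $l\in\{1,\dots,q,*\}$, the cell contains $O(\ell_l)$ subjects of $I_l$ and $\ell_l^{-1}\sum_{i\in I_l}\phi(Z_i)\phi(Z_i)\T$ is bounded below. By (C1) and Bernstein's inequality, $\Omega$ is overwhelming for suitable constants. We work on $\Omega$ until the last paragraph of this section.

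\subsection{Bias of the local estimators}

Put $k=n^{1/2+1/d-6\epsilon}$. The choice of $\epsilon$ and $q$ ensures that
\begin{equation}\label{scales}
k\ge n^{1/2},\qquad kr\ge1,\qquad (kr\delta)^q+r^q\lesssim n^{-\epsilon q}\le k^{-2s},\qquad \ell_*^s\lesssim n^{1/10}.
\end{equation}
Let $t_n=k^{1-2s}+k^{1-s}|e_0|$. For a function $b$ on $[0,h]$, let $\|b\|_\star$ be the least constant $c$ such that, for all $v$ and $\psi$,
$$
|b(v)|\le cvk^{-s},\qquad|b(h)|\le ct_n,\qquad\Big|\int_0^h\psi b\Big|\le ct_n\|\psi\|_{s-1}.
$$
The next lemma splits the hazard into a part that is nearly polynomial on each cell and a part that oscillates rapidly in $v$.

\begin{lemma}\label{L3}
We can write $\Lambda=\Lambda_k+\varrho$, where $\|\varrho(\cdot\mid z)\|_\star\lesssim1$, $\Lambda_k'$ is bounded, and
$$
\Lambda_k'(v\mid z)=\sum_\zeta\phi_\zeta(z)\Lambda_k'(v\mid\zeta)+O(k^{-2s}).
$$
\end{lemma}

\begin{proof}
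Let $\Gamma$ be an $(s-1)$-fold primitive of $\gamma$. Choose knots in $[0,\bar h]$ with spacings of order $1/k$, including $0$ and $h$. Take a smooth partition of unity whose members equal one near their own knot, are supported within $O(1/k)$ of it, and have $j$th derivatives $O(k^j)$. Use it to patch together the Taylor polynomials of $\Gamma$ of degree $2s-2$ at the knots, and call the result $\Gamma_k$. Put $R=\Gamma-\Gamma_k$, $\gamma_k=\Gamma_k^{(s-1)}$ and $\rho=\gamma-\gamma_k=R^{(s-1)}$. Taylor's theorem gives
$$
|R^{(j)}|\lesssim k^{j+1-2s}\ \ (j\le2s-1),\qquad|\gamma_k^{(j)}|\lesssim k^{(j-s)_+}\ \ (j\ge0),
$$
and $R^{(j)}(0)=R^{(j)}(h)=0$ for $j\le s-1$. In particular $|\rho|\lesssim k^{-s}$ and $|\rho'|\lesssim k^{1-s}$, so $Q_{\gamma_k}'$ is bounded above and below. Define $\Lambda_k$ by \eqref{Lambda} with $\gamma_k$ in place of $\gamma$.

\emph{The oscillating part.} We have $Q_{\gamma_k}(\Lambda_k\mid z)=Q_{\gamma_k}(\Lambda\mid z)\exp\{z\T\rho(\Lambda)\}$, and $Q_{\gamma_k}''$ is bounded. Hence $|\varrho|\lesssim v|\rho(\Lambda)|\lesssim vk^{-s}$ and
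$$
\varrho=-\Lambda\,\mu_{\gamma_k}(\Lambda,z)\,z\T\rho(\Lambda)+O(k^{-2s}).
$$
Since $\rho(h)=0$ and $|\Lambda(h\mid z)-h|\lesssim|e_0|$, we get $|\varrho(h\mid z)|\lesssim k^{1-s}|e_0|$. The substitution $u=\Lambda(v\mid z)$ gives
$$
\int_0^h\psi\varrho=\int_0^{\Lambda(h\mid z)}\wt\psi\,z\T R^{(s-1)}\dd u+O(k^{-2s}\|\psi\|_0),\qquad\|\wt\psi\|_{s-1}\lesssim\|\psi\|_{s-1}.
$$
Integrate by parts $s-1$ times. The boundary terms vanish at $0$. At the upper end they involve $R^{(j)}\{\Lambda(h\mid z)\}$ with $j\le s-2$, which is $O(k^{-s}|e_0|)$. The remaining integral involves $R=O(k^{1-2s})$. Thus $\|\varrho\|_\star\lesssim1$.

\emph{The smooth part.} Fix $v>0$. Implicit differentiation shows that the gradient of $\Lambda_k$ in $x$ consists of the last $d$ coordinates of $f(\Lambda_k,z)$, where
$$
f(u,z)=u\,\mu_{\gamma_k}(u,z)\{\wh\gamma(v)-\gamma_k(u)\}.
$$
At $u=\Lambda_k(v\mid z)$ we have $|\partial_u^j\partial_x^\alpha f|\lesssim rk^j$. For $j=0$ this holds because $u\asymp v$, $|u-v|\lesssim r$, $v|\wh\gamma-\gamma|\lesssim r$ and $k^{-s}\le r$. For $j\ge1$ the derivative is $O(k^{j-1})$ because $s\ge2$, and $k^{j-1}\le rk^j$.

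By the chain rule, $\partial_x^\alpha\{f(\Lambda_k,z)\}$ is a sum of terms $(\partial_u^j\partial_x^{\alpha_0}f)\prod_{l=1}^j\partial_x^{\alpha_l}\Lambda_k$ with $\alpha_0+\dots+\alpha_j=\alpha$ and $|\alpha_l|\ge1$ for $l\ge1$. Induction on the order therefore gives $k|\partial_x^\alpha\Lambda_k|\lesssim(kr)^{|\alpha|}$ for $|\alpha|\ge1$.

Now $\Lambda_k'=Q_{\wh\gamma}'(v\mid z)/Q'_{\gamma_k}(\Lambda_k\mid z)$. The numerator has bounded derivatives in $x$. The denominator is bounded below, and $|\partial_u^j\partial_x^\alpha Q'_{\gamma_k}|\lesssim k^j$. Consequently $|\partial_x^\alpha\Lambda_k'|\lesssim(kr)^{|\alpha|}$. The interpolation error on a cell is $O\{(kr\delta)^{q+1}\}$, which is $O(k^{-2s})$ by \eqref{scales}.
\end{proof}

\begin{lemma}\label{L4}
The bias $b^l_\zeta=E(\wh U^l_\zeta\mid\cF)-U(\cdot\mid\zeta)$ satisfies $\|b_\zeta^l\|_\star\lessapprox\ell_*^s$. Moreover, $E\{\wh U_\zeta^l(v)^2\mid\cF\}\lessapprox v/\ell_l$.
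\end{lemma}

\begin{proof}
Given $\cF$, the processes $\wt M_i(v)=\cN_i(v)-\int_0^vY_i\dd\Lambda(\cdot\mid Z_i)$ are independent martingales. The weights in \eqref{Aalen} are predictable, vanish outside the cell and satisfy $|w_{i\zeta}|\lessapprox1/\ell_l$. We have
\begin{equation}\label{split}
\wh U_\zeta^l(v)=\sum_i\int_0^vw_{i\zeta}\dd\wt M_i+\sum_i\int_0^vw_{i\zeta}(u)\,U'(u\mid Z_i)\dd u .
\end{equation}
The first sum has variance $\lessapprox v/\ell_l$ and the second is $\lessapprox vr^{1/2}$. This proves the moment bound.

Put $\bar w_i=E(w_{i\zeta}\mid\cF)$. At each $v$, this is the value of a fixed multilinear polynomial at the $O(\ell_l)$ probabilities $\wt\pi(v\mid Z_j)$ of the subjects of $I_l$ in the cell. The polynomial is $\lessapprox1/\ell_l$ on the unit cube. By multilinearity, so are its partial derivatives of order at most $s$. The chain rule and \eqref{atrisk} give $\sum_i\|\bar w_i\|_s\lessapprox\ell_l^s$.

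When $\wh\Sigma^-\neq0$, the weights reproduce polynomials, that is, $\sum_iw_{i\zeta}\phi(Z_i)=\phi(\zeta)$. By Hoeffding's inequality this event has overwhelming conditional probability. Lemma \ref{L3} then gives
$$
\Big|\sum_i\bar w_i(v)\{\Lambda_k'(v\mid Z_i)-1\}-\{\Lambda_k'(v\mid\zeta)-1\}\Big|\lessapprox k^{-2s}.
$$
Taking expectations in \eqref{split}, we find that $b_\zeta^l(v)$ equals
$$
\sum_i\int_0^v\bar w_i\dd\varrho(\cdot\mid Z_i)-\varrho(v\mid\zeta)
$$
up to an error $\lessapprox vk^{-2s}$. For $g(v)=\int_0^vw\dd\varrho=w(v)\varrho(v)-\int_0^vw'\varrho$, Fubini's theorem gives
$$
\int_0^h\psi g=\int_0^h\Big\{\psi(v)w(v)-w'(v)\int_v^h\psi\Big\}\varrho(v)\dd v .
$$
Hence $\|g\|_\star\lesssim\|w\|_s\|\varrho\|_\star$, and the bound on the bias follows.
\end{proof}

\subsection{The mean of the correction}

The folds are independent given $\cF$. Thus $E(\Psi\mid\cF)$ is obtained from \eqref{Psi} by replacing each $\wh U^l_\zeta$ with $U(\cdot\mid\zeta)+b_\zeta^l$. Expand the products.

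A term with exactly one factor $b$ is either $\omega_\zeta(h)b_\zeta^*(h)$ or the integral of $b$ against a multiple of $F_\zeta^{(j)}U^{j-1}/(v\wh\mu)$. The norm $\|\cdot\|_{s-1}$ of this function is $\lessapprox\delta^d$, by Lemma \ref{L2} and the formula $U(v)/v=\int_0^1U'(tv)\dd t$. By Lemma \ref{L4}, these terms sum to $\lessapprox\ell_*^st_n$. The terms with at least two factors $b$ sum to $\lessapprox\ell_*^{2s}k^{-2s}\lesssim\ell_*^st_n$.

Consider the terms without $b$. By Taylor's theorem and $|U|\lesssim\min(r,v)$, the integral in \eqref{Psi} equals the following expression, up to an error $\lessapprox\delta^dr^q$:
\begin{align*}
&\int_0^h[F_\zeta\{\Lambda(v\mid\zeta)\}-F_\zeta(v)]\dd\log Q_{\wh\gamma}(v\mid\zeta)\\
&\qquad=\int_0^{\Lambda(h\mid\zeta)}F_\zeta\dd\log Q_\gamma(\cdot\mid\zeta)-\int_0^hF_\zeta\dd\log Q_{\wh\gamma}(\cdot\mid\zeta)\\
&\qquad=\int_0^hF_\zeta\,\zeta\T(\gamma'-\wh\gamma')\dd u+\int_h^{\Lambda(h\mid\zeta)}F_\zeta\dd\log Q_\gamma(\cdot\mid\zeta).
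\end{align*}
By \eqref{endpoint}, the last integral is $F_\zeta(h)\zeta\T e_0$ up to an error $\lessapprox\delta^d|e_0|^2$. On summing over $\zeta$, both leading terms vanish by \eqref{orth}. For the boundary term in \eqref{Psi}, Lemma \ref{L1} gives
$$
\sum_\zeta\omega_\zeta(h)U(h\mid\zeta)=h\wh W(h)\wh A(h)e_0+O(r^{1/2}|e_0|)=e_0+O(r^{1/2}|e_0|).
$$
Collecting the bounds and using \eqref{scales}, we obtain
\begin{equation}\label{mean}
|E(\Psi\mid\cF)-e_0|\lessapprox r^{1/2}|e_0|+\ell_*^st_n\lesssim r^{1/2}|e_0|+n^{-\lambda+16s\epsilon-6\epsilon}.
\end{equation}
Since $|e_0|\le2r$ and $\lambda>3/2$, the left side is also $o(n^{-1/2})$.

\subsection{The fluctuation of the correction}

Different cells contribute independently to $\Psi$ given $\cF$. By Lemmas \ref{L2} and \ref{L4} and Minkowski's inequality, the terms with $j\ge2$ from one cell have conditional $L^2$ norm $\lessapprox\delta^d/\ell_1$. Their sum over the cells has conditional variance $\lessapprox\delta^d/\ell_1^2\asymp n^{-1-2\epsilon}$.

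Integration by parts turns the remaining terms into $\sum_\zeta\int_0^h\wt\omega_\zeta\dd\wh U_\zeta^*$, where
$$
\wt\omega_\zeta(v)=\omega_\zeta(h)-\int_v^h\frac{\cB[\wh\mu\omega_\zeta']}{\wh\mu}\dd u=\omega_\zeta(v)+o(\delta^d)=m_\zeta(v)W(v)\zeta+o(\delta^d).
$$
Here we used Lemma \ref{L2} and $\|\cB f-f\|_0\lesssim K^{-1/2}\|f\|_1$. By \eqref{split}, this sum equals
$$
\frac1{|I_*|}\sum_{i\in I_*}\int_0^hg_i(v)\{{\rm d}\wt M_i(v)+U'(v\mid Z_i)\dd v\},\qquad g_i=|I_*|\sum_\zeta\wt\omega_\zeta w_{i\zeta}.
$$
The part with $U'$ is $\lessapprox\delta^dr^{1/2}$ in each cell, so its conditional variance is $\lessapprox\delta^dr=o(n^{-1})$.

For a given cell, let $\Sigma(v)=\delta^{-d}E\{\phi(Z)\phi(Z)\T\pi(v\mid Z)\}$. This matrix is bounded above and below, and $m_\zeta=\delta^d[\Sigma\mathbf 1]_\zeta$, where $\mathbf 1$ is the vector of ones. Averaging over the whole main fold, including its covariates, gives $E|\wh\Sigma-\Sigma|^2\lesssim\ell_*^{-1}+r^2$. As $|\wh\Sigma^-|\lesssim\log n$, it follows that $E|\wh\Sigma^--\Sigma^{-1}|^2\to0$. Hence, in mean square,
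$$
g_i=Y_i\,WZ_i\,\mathbf 1\T\Sigma\wh\Sigma^-\phi(Z_i)+o(1)=Y_i\,WZ_i+o(1).
$$
By the martingale isometry, replacing $g_i$ with $WZ_i$ changes the martingale part by $o(n^{-1/2})$ in $L^2$.

Next, $\wt M_i(v)=M_i\{\Lambda(v\mid Z_i)\}$, $W$ is Lipschitz and $\|U\|_0\lesssim r$. The variables $\int_0^hWZ_i\dd\wt M_i+\varphi_P(O_i)$ are therefore conditionally independent and centered, with variance $O(r)$. Finally, the averages of $\varphi_P$ over $I_*$ and over the whole batch differ by $o(n^{-1/2})$ in $L^2$. Write $\bar\varphi$ for the latter average. Together with \eqref{mean}, we have proved that
\begin{equation}\label{onOmega}
E\big(|\theta^\circ-\Psi-\theta_P-\bar\varphi|^2I_\Omega\big)=o(n^{-1}).
\end{equation}

It remains to account for the final projection and for $\Omega^c$. Since $\varphi_P$ is bounded, $\theta_P+\bar\varphi$ lies in the ball of radius $n^\lambda$, and the projection does not increase the error in \eqref{onOmega}. It moves $\theta^\circ-\Psi$ by at most $n^{-\lambda}|\theta^\circ-\Psi|^2$, and so changes the mean on $\Omega$ by $O(n^{-\lambda})$. Since $|\cT|\le n^\lambda$, the event $\Omega^c$ contributes less than any power of $n$. Now \eqref{linear} follows from \eqref{onOmega}, and \eqref{bias} follows from \eqref{mean} and Lemma \ref{L1}. \qed

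\section{Proof of Proposition \ref{P2}}

The auxiliary notation of this section is independent of that in Section A. Put
$$
k=n^{1/2+1/d+3\eta},\qquad\delta_0=1/\lceil n^{1/d+\eta}\rceil,\qquad\delta_1=n^{-1/d-2\eta}.
$$
Then $y_n=k^{1-2s}$ and $\sqrt n\,k^{1-s}\le n^{-\eta}$. Fix an integer $m$ so large that $n^{3-m\eta}\le y_n^2$. Constants may depend on $m$.

\subsection{The two priors}

Choose a compact interval $\mathcal I\subset(0,H(\tau_0)/2)$ and three smooth functions. The first, $\psi$, is supported in $\mathcal I$ and is not identically zero. The second, $\chi$, equals one on $\mathcal I$ and has compact support in $(0,H(\tau_0)/2)$. The third, $\vartheta$, is nondecreasing, equals zero near $0$, and equals one from $\min\mathcal I$ onward. A law is generated from the following independent variables.

\emph{Marks.} Partition $[0,1]^d$ into cubes of side $\delta_0$. The core of a cube consists of its points at distance at least $\delta_1$ from its boundary. Each cube receives an independent mark $\pi$, uniform on $[1/2,1]$. Let $a(\pi)$ be the residual of the constant $1$ after $L^2$ projection on $\pi,\dots,\pi^m$, scaled by a positive constant so that $|a|\le1$. Then
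\begin{equation}\label{marks}
E(a\pi^j)=0\ \ (1\le j\le m),\qquad Ea=c_1E\pi\ \text{ with }c_1>0 .
\end{equation}
A subject receives the value $\pi$ of its cube. It receives the value $a$ of its cube if it lies in the core, and $a=0$ otherwise.

\emph{Amplitudes.} Let $\sigma$ be a signed measure on $m+1$ points of $[-1,1]$ with $\int t^j\dd\sigma=I(j=1)$ for $0\le j\le m$. Choose $c_2>0$ so that the positive and negative parts of $c_2\,\sigma\otimes\sigma$ have mass $1/2$. Adding mass $1/2$ at the origin to each part gives probability measures $\nu_0,\nu_1$ with
\begin{equation}\label{moments}
\int\alpha_1^i\alpha_2^j\dd(\nu_0-\nu_1)=c_2I(i=j=1)\qquad(0\le i,j\le m).
\end{equation}
Under $\Pi_0$, draw $\alpha=(\alpha_1,\alpha_2)$ from $\nu_0$ and put $y=0$. Under $\Pi_1$, draw $\alpha$ from $\nu_1$ and put $y=\bar y=c_1c_2y_n$.

\emph{Phase and tilt.} The phase $\phi$ is uniform on the circle. The tilt $\xi\in\R^d$ is such that $\sqrt n\,\xi$ has a fixed smooth density with compact support.

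Put $\sigma_1(t)=\psi(t)\cos(k\log t+\phi)$, $\sigma_2(t)=\psi(t)\sin(k\log t+\phi)$, and
$$
\Gamma(t)=\int_0^te^{2u}\frac{\psi(u)^2}{2u}\dd u,\qquad G_\pi(t)=e^{-t}\{1-(1-\pi)\vartheta(t)\}.
$$
Let $Z$ be uniform on $\cZ$. Given $Z$, let $T^0$ and $C^0$ be independent, with survival functions
$$
S(t)=e^{-t-y\Gamma(t)}+\alpha_1k^{-s}\sigma_1(t),\qquad G(t)=G_\pi(t)e^{y\Gamma(t)}+\alpha_2\,a\,k^{-s}\sigma_2(t).
$$
Both are decreasing for large $n$, because $k^{1-s}\to0$. Finally, apply the increasing map
$$
\Theta(t)=t\exp\{\xi\T x\,\chi(t)\}
$$
to both times, and set $T=\Theta(T^0)$ and $C=\Theta(C^0)$.

With $Q^0(u)=S^{-1}(e^{-u})$, the quantile of $T$ at level $u$ is $\Theta\{Q^0(u)\}$. Hence the model holds with
$$
z\T\gamma(u)=\log\{Q^0(u)/u\}+\xi\T x\,\chi\{Q^0(u)\}.
$$
We have $Q^0(u)=u$ near zero, and $k^{-s}\sigma_1$ and $k^{-s}\sigma_2$ have bounded norms $\|\cdot\|_s$. It follows that $\|\gamma\|_0=O(n^{-1/2})$ and $\|\gamma\|_1\to0$, and that (C1)--(C3) hold for large $n$ with a constant $L_0$ that does not depend on $\eta$. For $u\ge H(\tau_0)$ we have $\gamma(u)=\iota\log\{1-y\Gamma(\infty)/u\}$. This proves (i) and (ii).

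\subsection{The distance between the mixtures}

Before the tilt, the density of $(X,\Delta)$ is the bilinear expression $p[S,G]$, equal to $-S'G$ when $\Delta=1$ and to $-SG'$ when $\Delta=0$. Put $p_\pi=p[e^{-t},G_\pi]$. This density is affine in $\pi$ and is at least $e^{-2t}/2$. Since $G_\pi=\pi e^{-t}$ on $\mathcal I$, the density for $y=0$ is
\begin{equation}\label{single}
p_\pi+\alpha_1\pi f_1+\alpha_2af_2+\alpha_1\alpha_2af_3,
\end{equation}
where $f_1=k^{-s}p[\sigma_1,e^{-t}]$, $f_2=k^{-s}p[e^{-t},\sigma_2]$ and $f_3=k^{-2s}p[\sigma_1,\sigma_2]$. These functions are supported in $\mathcal I$ and integrate to zero over $(t,\Delta)$. The first two are $O(k^{1-s})$ and the third is $O(y_n)$. With $w(t,\Delta)=(2\Delta-1)\psi(t)^2/(2t)$, direct calculation gives
\begin{equation}\label{imitate}
E_\phi f_3=y_nw,\qquad p[e^{-t-y\Gamma},G_\pi e^{y\Gamma}]=p_\pi+y\pi w .
\end{equation}
Thus the interaction of the two oscillations has the same shape as a change in the target.

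Let $P_{y,\alpha}$ be the density of a batch, averaged over the marks, the phase and the tilt. Let $\bar P_0$ and $\bar P_1$ be the densities of the two mixtures. Then $\bar P_0\ge P_{0,0}/2$, and
\begin{equation}\label{difference}
\bar P_1-\bar P_0=\int(P_{\bar y,\alpha}-P_{0,\alpha})\dd\nu_1-\int P_{0,\alpha}\dd(\nu_0-\nu_1).
\end{equation}
For a signed density $R$ of the batch before the tilt, write $\langle R\rangle$ for the result of applying the tilt and averaging over the marks, the phase and the tilt. A subscript $i$ indicates the value for subject $i$. Write $p_i$ for $p_{\pi_i}$ evaluated at that subject, so that $P_{0,0}=\langle\prod_ip_i\rangle$. Put $\|R\|_\chi^2=\int R^2/P_{0,0}$. Both this norm and the $L^1$ norm include integration over the covariates. The Cauchy--Schwarz inequality and a change of variables give
\begin{equation}\label{convex}
\|\langle R\rangle\|_\chi^2\le E\int\frac{R^2}{\prod_ip_i}.
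\end{equation}

\emph{Step 1: the change in the target.} Fix the covariates and all the latent variables. Relative to $\prod_ip_i$, the batch densities for $y=0$ and $y=\bar y$ are $\prod_i(1+u_i)$ and $\prod_i(1+u_i+v_i)$. Here $u_i$ and $v_i$ have mean zero under $p_i$, and $u_i=O(k^{1-s})$. By \eqref{imitate} and bilinearity, $v_i=\bar y\pi_iw_i/p_i+O(y_nk^{1-s})$.

Expand the difference of the products over subsets of subjects. Terms for different subsets are orthogonal, and the term for a subset of size $j\ge2$ is at most $y_n(ck^{1-s})^{j-1}$ in absolute value, for some constant $c$. Summing the squares and using \eqref{convex}, we get
\begin{equation}\label{step1}
\Big\|\int(P_{\bar y,\alpha}-P_{0,\alpha})\dd\nu_1-\bar y\Big\langle\sum_i\pi_iw_i\prod_{l\ne i}p_l\Big\rangle\Big\|_\chi^2\lesssim ny_n^2\cdot nk^{2-2s}\le n^{1-\eta}y_n^2 .
\end{equation}

\emph{Step 2: moment matching.} The product of the densities \eqref{single} is a polynomial in $\alpha$. For complex $\alpha$ with $|\alpha_1|=|\alpha_2|=n^\eta$, its $i$th factor is $p_i$ times one plus a centered function of size $O(n^{-1/2})$. The product therefore has bounded $L^2$ norm relative to $\prod_ip_i$, and hence bounded $L^1$ norm. By Cauchy's estimate, the coefficient of $\alpha_1^i\alpha_2^j$ has $L^1$ norm $O(n^{-\eta(i+j)})$. It follows from \eqref{moments} and \eqref{imitate} that, up to $O(n^{-m\eta})$ in $L^1$,
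\begin{equation}\label{step2}
\int P_{0,\alpha}\dd(\nu_0-\nu_1)=c_2y_n\Big\langle\sum_ia_iw_i\prod_{l\ne i}p_l\Big\rangle+c_2\sum_{i\ne j}\Big\langle\pi_ia_jf_{1i}f_{2j}\prod_{l\ne i,j}p_l\Big\rangle .
\end{equation}
The next two steps show that the sum over pairs is negligible.

\emph{Step 3: pairs in the same cube.} Suppose that the cube containing $i$ and $j$ holds at most $m$ subjects. As a function of its mark, the term for $(i,j)$ is $a\pi$ times a polynomial in $\pi$ of degree at most $m-2$. Its mean is zero by \eqref{marks}. The probability that some cube holds more than $m$ subjects is at most $n(n\delta_0^d)^m\le n^{1-m\eta}$. Hence these pairs contribute $O(n^{3-m\eta})$ in $L^1$.

\emph{Step 4: pairs in different cubes.} Fix the covariates and the marks. The term for $(i,j)$ vanishes unless $x_j$ lies in a core. In that case some coordinate of $x_i-x_j$ has absolute value at least $\delta_1$. Let $\partial$ denote differentiation in that coordinate of $\xi$.

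For $l=1,2$, we can write $f_l={\rm Re}[\exp\{{\rm i}(k\log t+\phi)\}g_l]$, where $g_l$ is supported in $\mathcal I$, does not depend on $\phi$, and has bounded derivatives of every order. Let a superscript $\xi$ denote a density after the tilt. On $\mathcal I$, the tilt adds $\xi\T x$ to $\log t$. After averaging over $\phi$, the term is therefore $\pi_ia_j/2$ times the real part of
$$
e^{{\rm i}k(\log t_i-\log t_j)}\,E_\xi\Big\{e^{-{\rm i}k\xi\T(x_i-x_j)}\,g_{1i}^\xi\,\overline{g_{2j}^\xi}\prod_{l\ne i,j}p_l^\xi\Big\}.
$$
For each fixed $b\ge1$, the ratio $\partial^bp_l^\xi/p_l^\xi$ is bounded and has mean zero under $p_l^\xi$. Apply Leibniz's rule to $\partial^b\prod_lp_l^\xi$, divide by the product, and group the terms by the set of differentiated factors. There are $O(n^b)$ groups, and they are bounded and mutually orthogonal. Hence $\partial^b\prod_lp_l^\xi$ has $L^1$ norm $O(n^{b/2})$. The $b$th derivative of the density of $\xi$ satisfies the same bound, and the derivatives of $g_1^\xi$ and $g_2^\xi$ have bounded $L^1$ norms.

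Integrating by parts $m$ times in $\xi$ bounds the $L^1$ norm of the term by a constant times
$$
\Big(\frac{\sqrt n}{k\delta_1}\Big)^m=n^{-m\eta}.
$$
Thus these pairs contribute $O(n^{2-m\eta})$ in $L^1$.

\emph{Step 5: cancellation.} By \eqref{step1} and \eqref{step2}, what remains of \eqref{difference} is
$$
c_2y_n\Big\langle\sum_i(c_1\pi_i-a_i)w_i\prod_{l\ne i}p_l\Big\rangle .
$$
If subject $i$ lies in a core and is alone in its cube, its mark is independent of the other factors. Its term then vanishes by \eqref{marks}, and we delete it. The expected number of other subjects is $O\{n(n\delta_0^d+\delta_1/\delta_0)\}=O(n^{1-\eta})$. The functions $w_i/p_i$ are bounded and orthogonal under $\prod_lp_l$. By \eqref{convex}, the display has squared norm $\|\cdot\|^2_\chi$ of order at most $n^{1-\eta}y_n^2$.

We have shown that $\bar P_1-\bar P_0=R_1+R_2$, with $\|R_1\|_\chi^2\lesssim n^{1-\eta}y_n^2$ and $\int|R_2|\lesssim y_n^2$. If $\eta>1$, enlarge $m$ so that also $n^{3-m\eta}\le n^{1-\eta}y_n^2$; in either case $\int|R_2|\lesssim n^{1-\eta}y_n^2$. Considering which of $|R_1|$ and $|R_2|$ is larger gives
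$$
\big(\bar P_1^{1/2}-\bar P_0^{1/2}\big)^2\le\min\Big\{\frac{(R_1+R_2)^2}{\bar P_0},\,|R_1+R_2|\Big\}\le\frac{8R_1^2}{P_{0,0}}+2|R_2| .
$$
Integration proves (iii). \qed

\section{Proofs of the Theorems and Corollaries}

\begin{proof}[Proof of Theorem \ref{T1}]
Let $\bar\varphi_b$ be the average of $\varphi_{P_b}$ over batch $b$, and let $d_b$ be the mean of $\wt\theta_b-\theta^*$ given the earlier batches. Write
$$
\wt\theta_b-\theta^*=\bar\varphi_b+\xi_b+d_b .
$$
By Proposition \ref{P1}, the $\xi_b$ are martingale differences with $E|\xi_b|^2=o(n^{-1})$, and $|d_1|=o(n^{-1/2})$. For $b\ge2$, the choice of $\epsilon$ gives $|d_b|\le n^{-1/5}|\wh\theta_{b-1}-\theta^*|+o(N^{-1/2})$. Put $x^*=\max_{b\le B}(nb\,E|\wh\theta_b-\theta^*|^2)^{1/2}$, which is finite. Since $\sum_{j<b}j^{-1/2}\le2\sqrt b$,
\begin{equation}\label{drift}
\sum_{j\le b}(E|d_j|^2)^{1/2}\le\sqrt{b/n}\,\{2n^{-1/5}x^*+o(1)\}\qquad(b\le B).
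\end{equation}
Now $b(\wh\theta_b-\theta^*)=\sum_{j\le b}(\bar\varphi_j+\xi_j+d_j)$. Hence $x^*\le O(1)+2n^{-1/5}x^*$, and $x^*=O(1)$. Inserting this in \eqref{drift} with $b=B$ proves the expansion.

The functions $\varphi_P$ are uniformly bounded. The matrices $V_P=\int_0^hW E\{ZZ\T\pi(u\mid Z)\}W\T\dd u$ are uniformly bounded below, because $W^{-1}$ is bounded. The Lindeberg theorem gives the normal limit.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Choose $\eta\in(0,1)$ so small that $a'=\{2\lambda+6(2s-1)\eta+\eta/2\}^{-1}$ exceeds $a$. Let $n'$ be a multiple of $n$ with $n'\asymp N^{a'}$. Then $Ny_{n'}^2\asymp(n')^{\eta/2}$.

Divide the stream into consecutive blocks of $n'$ observations, of which the last may be incomplete. Under hypothesis $j\in\{0,1\}$, draw the laws of the blocks independently from the prior $\Pi_j$ of Proposition \ref{P2} for size $n'$. Every stream obtained in this way is admissible and belongs to the smaller class in the theorem. The squared Hellinger distance between the two laws of the data is at most of order
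$$
\lceil N/n'\rceil\,(n')^{1-\eta}y_{n'}^2\asymp(n')^{-\eta/2}\to0 .
$$
The two error probabilities of any test therefore sum to at least $1-o(1)$. The two values of $\theta^*$ are at a distance of order $N^{-1/2+a'\eta/4}$. Applying this to the test that selects the value nearer to $\wh\theta$ proves the theorem for any $c<a'\eta/4$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
Suppose that such statistics exist. Use them in \eqref{recursion} with $N\asymp n^{2\lambda'}$. The centered updates are martingale differences with variance $O(n^{-1})$. To start the recursion, we take $\wh\theta_0=0$ and consider only the streams constructed in the proof of Theorem \ref{T2}, for some $a$ with $1/(2\lambda')<a<\kappa$. On these streams $|\theta^*|=O(y_{n'})=O(n^{-1/2})$, so $|d_1|=O(n^{-1/2})$. The argument for \eqref{drift} then gives $x^*\le O(1)+x^*/2$. Thus $\wh\theta_B$ is uniformly root-$N$ consistent on these streams, which contradicts the proof of Theorem \ref{T2}.
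\end{proof}

\begin{proof}[Proof of Corollary \ref{C2}]
Replacing $\wh\theta_B$ by $\theta^*$ changes $\wh V$ by $O_p(1/B)$. By \eqref{linear} and the Cauchy--Schwarz inequality, replacing $\wt\theta_b-\theta^*$ by $\bar\varphi_b$ then changes it by $o_p(1)$. The matrices $n\bar\varphi_b\bar\varphi_b\T$ are independent, with means $V_{P_b}$ and bounded second moments. Chebyshev's inequality completes the proof.
\end{proof}

\end{document}
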